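# Universal Consistency for Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hypothesis classes admit a universally consistent learning algorithm under the 0–1 loss when the label space is an arbitrary Polish space. With countably many labels every class does, and Hanneke, Moran, and Zhang (2023) left the uncountable case open. We prove a dichotomy governed by a new structure, the Cantor–Daniely–Shalev-Shwartz (CDS) tree, whose nodes are Cantor-set analogues of pseudo-cubes. If a measurable class has no infinite CDS tree, then a Borel algorithm is strongly consistent for it, even in the agnostic setting. If it has one, then every Borel algorithm has error exactly 1, at every sample size, on some realizable distribution. The same holds for the larger family of algorithms built from analytic sets. We also show that the dividing line is not determined by the finite projections of the class, that the lower bound cannot be proved by drawing the target from a fixed prior, and that it cannot be extended in ZFC to all universally measurable algorithms. For noiseless labels, the characterization extends to bounded lower semicontinuous metric losses, separable or not.

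## 1 Introduction

A central aim of multiclass learning theory is to understand classification without any bound on the number of labels. In the PAC model, Brukhim et al. (2022) showed that learnability is governed by the DS dimension, which is the largest dimension of a pseudo-cube in the sense of Daniely and Shalev-Shwartz (2014).

In the universal model of Bousquet et al. (2021), the distribution stays fixed as the sample grows. For countable label spaces this model is now well understood. Hanneke, Moran, and Zhang (2023) showed that the optimal rate is exponential, near-linear or arbitrarily slow, according to whether the class has an infinite Littlestone tree or an infinite DSL tree. Pabbaraju (2026) removed the logarithmic factors in the middle case.

That classification rests on the fact that, with countably many labels, the error can always be driven to zero (Hanneke et al., 2021). With uncountably many labels, the label of the test point may almost surely differ from every label seen so far, and the learner must produce it exactly. This is the situation, for instance, when a real-valued law is to be recovered from noiseless measurements. Hanneke, Moran, and Zhang (2023, Sections 1 and 1.3) singled out the existence of a measurable, universally consistent algorithm in this setting as an important open problem.

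The general consistency theorems that we know of require the label space to be separable with respect to the loss (Hanneke, 2021; Tsir Cohen and Kontorovich, 2022). The closest class-by-class result is that of Tsir Cohen, Hanneke, and Kontorovich (2026). It characterizes realizable consistency of compactly parametrized classes under separable metric losses, where the only obstacle is that the loss may be unbounded. The 0–1 loss on an uncountable set is bounded but not separable, so none of these results applies.

**Contributions.** We characterize universal consistency for all measurable classes over Polish domains and label spaces (Theorem 4). A class either has a Borel algorithm that is strongly consistent under every distribution, or has an infinite CDS tree. In the second case every algorithm satisfying a mild regularity condition is wrong almost surely, forever, on some realizable distribution. The gap between these two behaviours holds for all universally measurable algorithms (Theorem 5). We then construct a class of DS dimension 1 with an infinite CDS tree, and use it to show that the regularity condition cannot be removed in ZFC (Theorem 7). Finally, we extend the characterization to nonseparable metric losses (Theorem 8).

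**Outline.** Section 1.1 defines the problem, Section 1.2 states the results, and Section 1.3 lists further questions. Section 2 gives three examples. Section 3 explains the proofs and the origin of their ideas. Complete proofs are in the appendices.

### 1.1 The multiclass learning problem and universal consistency

Let $\mathcal X$ and $\mathcal Y$ be nonempty Polish spaces, and let $\mathcal Z=\mathcal X\times\mathcal Y$. Following Bousquet et al. (2021), a class $\mathcal H=\{h_\theta:\theta\in\Theta\}\subseteq\mathcal Y^{\mathcal X}$ is *measurable* if $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel.

For a distribution $P$ on $\mathcal Z$, put $\mathrm{er}(f)=P\{(x,y):f(x)\ne y\}$. The distribution is *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$. We write $P_{h,\mu}$ for the law of $(X,h(X))$ when $X\sim\mu$.

A *predictor of order $k\ge0$* is a universally measurable map $g:\mathcal Z^k\times\mathcal X\to\mathcal Y$. A *learning algorithm* is a sequence $(A_n)$ in which $A_n$ is a predictor of order $n$. Given independent examples $Z_1,Z_2,\ldots\sim P$, it outputs $\hat h_n=A_n(Z_1,\dots,Z_n,\cdot)$. It is *universally consistent* for $\mathcal H$ if $\mathbf E[\mathrm{er}(\hat h_n)]\to0$ for every realizable $P$. Our algorithms satisfy the stronger condition

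$$\limsup_{n\to\infty}\mathrm{er}(\hat h_n)\le\inf_{h\in\mathcal H}\mathrm{er}(h)\quad\text{almost surely, for every distribution }P\text{ on }\mathcal Z.\tag{1}$$

Let $\mathcal C=\{0,1\}^{\mathbb N}$ be the Cantor space. A *word* is a finite binary string, and juxtaposition denotes concatenation.

**Definition 1 (Regular algorithm).** A universally measurable map $g$ between Polish spaces is *regular* if $g\circ\psi$ is Baire measurable for every Borel map $\psi$ from $\mathcal C$ into the domain of $g$. An algorithm is regular if each $A_n$ is.

Borel maps are regular. So are all maps measurable with respect to the $\sigma$-algebra generated by the analytic sets, and compositions of such maps. This covers the game strategies on which the theory of universal rates is built.

### 1.2 Main results

Recall that a *pseudo-cube* is a nonempty finite subset of $\mathcal Y^d$ in which every element has, for each $i\in[d]$, a neighbor that differs from it in coordinate $i$ alone. We replace the finite set by a family of labelled samples indexed by $\mathcal C$.

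**Definition 2 (Cantor pseudo-cube).** A *$d$-pattern* is a continuous map
$$\varphi=(\theta,x_1,\dots,x_d):\mathcal C\to\Theta\times\mathcal X^d$$
such that $x_1(w),\dots,x_d(w)$ are distinct for every $w$. Its labels are $y_j(w)=h_{\theta(w)}(x_j(w))$. A word $v$ is an *$i$-fork* of $\varphi$ if, for all $w\in\mathcal C$,
$$x_j(v0w)=x_j(v1w)\ \text{ for all }j,\qquad y_j(v0w)=y_j(v1w)\ \text{ if and only if }j\ne i.$$
The pattern is a *Cantor pseudo-cube of dimension $d$* if, for every $i\in[d]$, every word is a prefix of some $i$-fork.

At a fork, flipping one bit changes exactly one label. We also need bits that keep the hypothesis and move exactly one instance.

**Definition 3 (CDS tree).** A word $v$ is an *$i$-split* of a $d$-pattern $\varphi$ if, for all $w\in\mathcal C$,
$$\theta(v0w)=\theta(v1w),\qquad x_j(v0w)=x_j(v1w)\ \text{ if and only if }j\ne i.$$
Keeping both versions of the $i$-th instance gives the $(d+1)$-pattern
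$$\varphi^{v,i}(w)=\big(\varphi(v0w),\,x_i(v1w)\big).$$
An *infinite CDS tree* for $\mathcal H$ is a rooted tree with the following properties.

- Each node in level $k\ge0$ is labelled with a Cantor pseudo-cube $\varphi$ of dimension $k+1$.
- For each $i\in[k+1]$ and each word $u$, that node has a child labelled $\varphi^{v,i}$, where $v$ is an $i$-split of $\varphi$ that extends $u$.

**Theorem 4.** *Let $\mathcal H$ be a measurable class.*

- *If $\mathcal H$ has no infinite CDS tree, then some Borel algorithm satisfies (1). In particular, it is universally consistent.*
- *If $\mathcal H$ has an infinite CDS tree, then for every regular algorithm there are $h\in\mathcal H$ and $\mu$ such that, under $P_{h,\mu}$, almost surely $\mathrm{er}(\hat h_n)=1$ for all $n$.*

The second statement also holds for randomized Borel algorithms (Appendix D). One consequence of the theorem is that the existence of an infinite CDS tree does not depend on the parametrization of $\mathcal H$.

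Unlike Littlestone and DSL trees, a CDS tree involves limits. This is unavoidable: Section 2 exhibits two classes on opposite sides of Theorem 4 that have the same projection to every finite set.

The absence of intermediate behaviour does not need regularity.

**Theorem 5.** *Let $\mathcal H$ be a measurable class. Suppose that some algorithm has the following property: for every $h\in\mathcal H$ and every $\mu$, there is an $n$ with $\mathbf E[\mathrm{er}(\hat h_n)]<1$ under $P_{h,\mu}$. Then some algorithm satisfies (1).*

Call a measurable class *learnable* if it has a regular, universally consistent algorithm.

**Corollary 6.** *A countable union of learnable classes is learnable. A measurable class is learnable if and only if its restriction to $\Theta_0\times\mathcal X_0$ is learnable for all nonempty compact $\Theta_0\subseteq\Theta$ and $\mathcal X_0\subseteq\mathcal X$.*

Lower bounds in universal learning are usually proved by drawing the distribution from a prior that does not depend on the algorithm. The next theorem shows that this method cannot prove Theorem 4.

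**Theorem 7.** *There is a measurable class $\mathcal H_\star$, with $\mathcal X,\mathcal Y,\Theta$ compact, for which the following hold.*

*(a) $\mathcal H_\star$ has DS dimension 1 and has an infinite CDS tree.*

*(b) For every prior on the realizable distributions, some Borel algorithm has expected error at most $2/(n+1)$ for all $n$, on average over the prior.*

*(c) Under the continuum hypothesis, some universally measurable algorithm has $\mathbf E[\mathrm{er}(\hat h_n)]\le 2/(n+1)$ for all $n$ and all realizable $P$.*

By (c), if ZFC is consistent, it does not prove the second statement of Theorem 4 with the word "regular" deleted. Part (c) is the only place where we use an axiom beyond ZFC.

Finally, let $\ell:\mathcal Y^2\to[0,1]$ be a metric that is lower semicontinuous for the Polish topology of $\mathcal Y$. Nonseparable examples include the supremum distance on $[0,1]^{\mathbb N}$ and the total variation distance between probability measures on $\mathbb R$. Define an *$\varepsilon$-CDS tree* by requiring in addition that $\ell(y_i(v0w),y_i(v1w))>\varepsilon$ for all $w$ at an $i$-fork. Write $L(f)=\mathbf E\,\ell(f(X),Y)$.

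**Theorem 8.** *Let $\mathcal H$ be a measurable class.*

- *If $\mathcal H$ has no infinite $\varepsilon$-CDS tree for any $\varepsilon>0$, then some regular algorithm has $L(\hat h_n)\to0$ almost surely under every $P_{h,\mu}$ with $h\in\mathcal H$.*
- *If it has one for some $\varepsilon>0$, then every regular algorithm has $L(\hat h_n)\ge\varepsilon/2$ for all $n$, almost surely, under some such $P_{h,\mu}$.*

### 1.3 Future directions

We do not give a tree characterization for universally measurable algorithms that are not regular. Theorem 7 shows that, under the continuum hypothesis, it would have to be a different one. It would also be interesting to extend Theorem 8 to noisy labels, and Theorem 4 to dependent data.

## 2 Examples

The following notion is used throughout. A predictor $g$ is *right* on $(z_1,\dots,z_k,(x,y))$ if $g(z_1,\dots,z_k,x)=y$. Let $\mathcal G$ be a countable family of predictors. A pair $(h,\mu)$ *escapes* $\mathcal G$ if $\mu$ is nonatomic and every $g\in\mathcal G$ is right with probability 0 on independent examples from $P_{h,\mu}$. The family *guesses* $\mathcal H$ if no pair with $h\in\mathcal H$ escapes it.

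By Theorems 10 and 11 below, a class has no infinite CDS tree exactly when some countable family of Borel predictors guesses it. For countable $\mathcal Y$, the constant predictors guess every class.

**Example 1 (Polynomials and neural networks of all sizes).** Let $\mathcal X=\mathbb R^q$ and $\mathcal Y=\mathbb R$. Let $\mathcal H$ consist of all functions definable, with real parameters, in the real field with exponentiation. It contains all polynomials and all feedforward networks with ReLU or sigmoid activations. This structure is o-minimal (Wilkie, 1996). Hence definable functions are Borel, by cell decomposition, and definable closure has the exchange property (Pillay and Steinhorn, 1986; van den Dries, 1998). The class is measurable, with $\Theta$ a countable disjoint union of Euclidean spaces.

Let $\mathcal G$ be the countable family of predictors definable without parameters. Suppose that $h$ uses $d$ parameters. Then $h(x_0),\dots,h(x_d)$ have rank at most $d$ over $x_0,\dots,x_d$. So one of these labels is definable from the instances and the other labels, which means that some $g\in\mathcal G$ predicts it. By countable additivity and exchangeability, no pair escapes $\mathcal G$. Thus a single Borel algorithm satisfies (1) for all of $\mathcal H$.

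**Example 2 (Kernel classes).** Let $\Phi:\mathcal X\to\ell^2$ be Borel, and let $h_\theta(x)=\langle\theta,\Phi(x)\rangle$ for $\theta\in\ell^2$. This class is learnable if and only if the linear span of $\Phi(\mathcal X)$ has countable algebraic dimension.

Suppose first that the span is $\bigcup_mV_m$ with $\dim V_m\le m$. Any $\mu$ gives positive mass to some $\Phi^{-1}(V_m)$. Among $m+1$ points of that set, one feature vector lies in the span of the others, and minimum-norm interpolation predicts its label. So the interpolation predictors guess the class.

Otherwise, refine the topology of $\mathcal X$ to make $\Phi$ continuous, and delete every open set whose image spans a space of countable dimension. What remains is a nonempty closed set $F$ in which no nonempty relatively open set has a finite-dimensional image. The $k$-tuples with dependent feature vectors are then closed and nowhere dense in $F^k$. Mycielski's theorem (Appendix A) gives a Cantor set $K$ whose feature vectors are linearly independent.

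Take $\mu$ nonatomic on $K$, and draw $\theta$ with independent coordinates $\theta_j\sim N(0,2^{-j})$. The labels of distinct points of $K$ form a nondegenerate Gaussian vector. By Fubini's theorem, $(h_\theta,\mu)$ almost surely escapes any given countable family.

In particular, $\Phi(x)=(x^j/\sqrt{j!})_{j\ge0}$ on $\mathbb R$ gives a class with an infinite CDS tree, whereas the polynomials have none. Both classes project onto all of $\mathbb R^n$ at any $n$ distinct points.

**Example 3 (No pseudo-cube of dimension 2).** The class $\mathcal H_\star$ of Theorem 7 has no DSL tree of depth 2. Nevertheless, every regular algorithm has error 1 on some distribution realizable by it.

## 3 Technical Overview

Theorem 4 follows from the three theorems in this section.

### 3.1 From guessing to consistency

**Theorem 9.** *If a countable family $\mathcal G$ of predictors guesses $\mathcal H$, then some algorithm satisfies (1). The algorithm is Borel if the members of $\mathcal G$ are.*

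The proof is in Appendix B. Suppose that a part of the graph of $h$ with positive mass were never predicted. Conditioning on that part would give an escaping pair. Hence the countably many functions obtained by feeding training examples to $\mathcal G$ cover almost all of the graph. We patch them together over a countable algebra of sets and select a patchwork on held-out data. This last step is a standard route to consistency; compare Hanneke (2021).

### 3.2 Classes without an infinite CDS tree

**Theorem 10.** *If a measurable class has no infinite CDS tree, then a countable family of Borel predictors guesses it.*

The proof, in Appendix C, is modelled on Miller's (2012) proof of the $\mathbb G_0$ dichotomy of Kechris, Solecki, and Todorčević (1999). One repeatedly joins two nearby finite configurations. Either this continues forever and converges to the desired object, or each failure exposes a small set that can be discarded.

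Here the samples must grow while they remain unpredictable, so we alternate between two kinds of joins. If a fork is impossible, then one label is a function of the rest of the sample, and we obtain a predictor. If a split is impossible, then one instance is essentially determined by the hypothesis and the other instances. Under a nonatomic marginal this has probability zero. Each join identifies all other examples of the sample, which lets all later forks and splits be inherited by its subsamples.

### 3.3 Error one

A set $K\subseteq\mathcal X$ is *free* for $h$ and $\mathcal G$ if no $g\in\mathcal G$ is right on any tuple of distinct points of $K$ labelled by $h$. Finite free sets also underlie the undecidability theorem of Ben-David et al. (2019).

**Theorem 11.** *If $\mathcal H$ has an infinite CDS tree and $\mathcal G$ is a countable family of regular predictors, then some Cantor set is free for $\mathcal G$ and some $h\in\mathcal H$.*

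The proof is in Appendix D. Baire category takes the place of a random target: on a Cantor pseudo-cube, a regular predictor is right only on a meager set. We follow a branch of the tree that avoids all these sets and splits every instance infinitely often, in the manner of Mycielski (1964).

### 3.4 Proof sketch of Theorem 7

We perform the joins of Section 3.2 formally, making only the identifications that they force. Each finite stage is a join tree in the sense of Beeri et al. (1983). Predicting with the consistent hypothesis nearest the root makes at most one leave-one-out error. These finite rules can be averaged almost everywhere for any one prior, and everywhere by a medial limit. The contrast between category and medial limits is familiar from Blackwell (1980) and Mauldin, Preiss, and von Weizsäcker (1983). The details are in Appendix E.

## References

C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30, 1983.

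S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.

D. Blackwell. There are no Borel SPLIFs. *Ann. Probab.* 8, 1980.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR* 22, 2021.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.* 49, 2021.

S. Hanneke, S. Moran, and Q. Zhang. Universal rates for multiclass learning. *COLT*, 2023. arXiv:2307.02066.

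A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. S. Kechris, S. Solecki, and S. Todorčević. Borel chromatic numbers. *Adv. Math.* 141, 1999.

R. D. Mauldin, D. Preiss, and H. von Weizsäcker. Orthogonal transition kernels. *Ann. Probab.* 11, 1983.

P.-A. Meyer. Limites médiales, d'après Mokobodzki. *Séminaire de Probabilités VII*, 1973.

B. D. Miller. The graph-theoretic approach to descriptive set theory. *Bull. Symb. Logic* 18, 2012.

J. Mycielski. Independent sets in topological algebras. *Fund. Math.* 55, 1964.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

A. Pillay and C. Steinhorn. Definable sets in ordered structures I. *Trans. AMS* 295, 1986.

D. Tsir Cohen and A. Kontorovich. Metric-valued regression. arXiv:2202.03045, 2022.

D. Tsir Cohen, S. Hanneke, and A. Kontorovich. Realizable Bayes-consistency for general metric losses. *ICML*, 2026. arXiv:2605.03823.

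A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

## Appendix A. Preliminaries

For a word $u$, the cylinder $[u]$ is the set of its extensions in $\mathcal C$. We write $w|n$ for the first $n$ bits of $w$. We use the following facts about Polish spaces, with numbers referring to Kechris (1995).

- A Borel map becomes continuous in some finer Polish topology on its domain that has the same Borel sets (13.11).
- Borel images of analytic sets are analytic (14.4). Disjoint analytic sets are separated by a Borel set (14.7). A Borel injection has a Borel image and a Borel inverse (15.2).
- Analytic sets have the Baire property and are universally measurable (21.6, 21.10). A nonmeager set with the Baire property is comeager in some nonempty open set (8.26).
- (Jankov–von Neumann, 18.1.) An analytic subset of a product has a selector, defined on its projection, that is measurable for the $\sigma$-algebra generated by the analytic sets.
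- (Lusin–Novikov, 18.10.) A Borel set with countable sections is covered by countably many graphs of Borel functions.
- (Mycielski, 19.1.) If $F$ is nonempty and perfect and each $R_k\subseteq F^k$ is comeager, then some Cantor set in $F$ has all its $k$-tuples of distinct points in $R_k$, for every $k$.

Universally measurable maps are closed under composition. So are regular maps, because a Baire measurable map agrees with a Borel map on a comeager set.

**Lemma 12.** *(a) A partial function between Polish spaces that has an analytic graph and a nonempty codomain extends to a total Borel function. (b) An analytic independent set in a Borel graph is contained in a Borel independent set.*

**Proof.** Both statements are standard. For (a), let $f$ be the function and let $\iota$ be a Borel injection of the codomain into $\mathcal C$. For each $j$, the sets on which the $j$-th bit of $\iota\circ f$ is 0 and 1 are disjoint and analytic. Separating them extends $\iota\circ f$ to a total Borel map into $\mathcal C$. Compose with $\iota^{-1}$ where it is defined, and use a constant elsewhere.

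For (b), let $N(A)$ be the set of neighbors of $A$, which is analytic when $A$ is. Choose a Borel set $A'\supseteq A$ disjoint from $N(A)$. Then $A$ is disjoint from $N(A')$, so there is a Borel set $A''\supseteq A$ disjoint from $N(A')$. The set $A'\cap A''$ is independent. ∎

## Appendix B. From Guessing to Consistency

**Proof of Theorem 9.** Add to $\mathcal G$ the copying predictor $((x',y'),x)\mapsto y'$. Fix a distribution $P$. Let $C$ be the set of $(x,y)$ for which some $g\in\mathcal G$, of order $k$ say, satisfies
$$P^k\{s\in\mathcal Z^k:g(s,x)=y\}>0.$$
By Fubini's theorem, $C$ is $P$-measurable. Because of the copying predictor, it contains every atom of $P$.

*Step 1: $P(\mathrm{graph}(h)\setminus C)=0$ for every $h\in\mathcal H$.* Otherwise there is a Borel set $B\subseteq\mathrm{graph}(h)\setminus C$ with $P(B)>0$. Then $P(\cdot\mid B)=P_{h,\mu}$ for some nonatomic $\mu$. For every test example in $B$, each $g\in\mathcal G$ is right with $P^k$-probability 0, and hence with $P(\cdot\mid B)^k$-probability 0. So $(h,\mu)$ escapes $\mathcal G$, a contradiction.

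*Step 2: covering $C$.* Let $\mathcal F$ be the random countable family of all functions $g(Z_{i_1},\dots,Z_{i_k},\cdot)$ with $g\in\mathcal G$. Fix $(x,y)\in C$ and a predictor $g$ that witnesses this. Disjoint blocks of the sample give independent trials with the same positive probability of success. So almost surely some $f\in\mathcal F$ has $f(x)=y$. By Fubini's theorem, almost surely the graphs of the members of $\mathcal F$ cover $P$-almost all of $C$. We work on this event.

*Step 3: patching.* Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal X$. A *template* is a finite partition of $\mathcal X$ into members of $\mathcal A$, together with a predictor in $\mathcal G$ and a matching tuple of sample indices for each cell. Enumerate the templates. Let $F_j$ be the classifier that the $j$-th template defines from the sample.

Let $h\in\mathcal H$ and $\delta>0$. By Steps 1 and 2, there are $f_1,\dots,f_r\in\mathcal F$ such that the sets $B_l=\{x:f_l(x)=h(x)\}$ satisfy
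$$P\Big\{(x,y):y=h(x),\ x\notin\bigcup_lB_l\Big\}\le\delta.$$
Choose $B_l'\in\mathcal A$ with $\sum_lP_{\mathcal X}(B_l\triangle B_l')\le\delta$, where $P_{\mathcal X}$ is the marginal. Consider the template that uses $f_l$ on $B'_l\setminus\bigcup_{l'<l}B'_{l'}$ and $f_1$ elsewhere. It agrees with $h$ on $\bigcup_lB_l\setminus\bigcup_l(B_l\triangle B'_l)$, so its error is at most $\mathrm{er}(h)+2\delta$. Hence
$$\inf_j\mathrm{er}(F_j)\le\inf_{h\in\mathcal H}\mathrm{er}(h).$$

*Step 4: selection.* Let $J_n$ be the set of $j\le n$ whose template uses only the first $\lfloor n/2\rfloor$ examples. The algorithm outputs the $F_j$, $j\in J_n$, with the least empirical error on the remaining examples, breaking ties by index. If $J_n$ is empty, it outputs a fixed constant. This rule does not depend on $P$. It is universally measurable, and it is Borel when $\mathcal G$ is.

Condition on the first $\lfloor n/2\rfloor$ examples. By Hoeffding's inequality, all these empirical errors are within $n^{-1/4}$ of the true errors, except with probability $2ne^{-\sqrt n}$. By the Borel–Cantelli lemma, almost surely
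$$\mathrm{er}(\hat h_n)\le\min_{j\in J_n}\mathrm{er}(F_j)+2n^{-1/4}$$
for all large $n$. Every $j$ eventually belongs to $J_n$, so (1) follows. ∎

Theorem 5 follows by taking $\mathcal G=\{A_n:n\ge0\}$.

## Appendix C. Classes Without an Infinite CDS Tree

Let $E=\Theta\times\mathcal X$. For $e\in E$, write $\theta(e)$ and $x(e)$ for its coordinates, and put $y(e)=h_{\theta(e)}(x(e))$ and $z(e)=(x(e),y(e))$.

### C.1 Configurations

Fix words $s_n\in\{0,1\}^n$, $n\ge0$, such that every word is a prefix of $s_n$ for some even $n$ and for some odd $n$. For instance, list the words by length as $t_0,t_1,\dots$, and pad $t_j$ with zeros to obtain $s_{2j}$ and $s_{2j+1}$. Even levels will produce forks, and odd levels will produce splits.

We define equivalence relations $\sim$ and $\approx$ on each $\{0,1\}^n$, with $\approx$ finer than $\sim$. They should be read as "in the same sample" and "the same example of that sample". Level 0 has a single word. Given level $n$, put
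$$S_n=\{u\in\{0,1\}^n:u\sim s_n,\ u\not\approx s_n\}.$$
For bits $i,j$, define
$$\begin{aligned}ui\sim u'j&\iff u\sim u'\ \text{ and }\ \big(i=j,\text{ or }n\text{ is odd and }u\sim s_n\big),\\ ui\approx u'j&\iff u\approx u'\ \text{ and }\ \big(i=j,\text{ or }n\text{ is odd and }u\in S_n\big).\end{aligned}$$
Appending a common word to two words changes neither relation between them.

Two maps $c_0,c_1:\{0,1\}^n\to E$ are *compatible* if the following hold.

- **(C1)** $z(c_0(u))=z(c_1(u))$ for all $u\in S_n$.
- **(C2)** If $n$ is even, then $c_0(s_n)$ and $c_1(s_n)$ have the same $x$ and different $y$. If $n$ is odd, they have the same $\theta$ and different $x$.

Their *join* is the map $ui\mapsto c_i(u)$ on $\{0,1\}^{n+1}$. Every map $\{0,1\}^0\to E$ is a *$0$-configuration*. An *$(n+1)$-configuration* is the join of two compatible $n$-configurations.

**Lemma 13.** *Let $c$ be a configuration and let $u\sim u'$. Then $\theta(c(u))=\theta(c(u'))$. Moreover, $x(c(u))=x(c(u'))$ if and only if $u\approx u'$.*

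**Proof.** We use induction on the level. Let $c$ be the join of $c_0$ and $c_1$. For words with the same last bit, the claim is the induction hypothesis. Suppose that $u0\sim u'1$. Then $n$ is odd and $u\sim u'\sim s_n$, so the parameters agree by (C2).

If $u\in S_n$, then $x(c_0(u))=x(c_1(u))$ by (C1). This equals $x(c_1(u'))$ exactly when $u\approx u'$, that is, when $u0\approx u'1$. The case $u'\in S_n$ is symmetric. In the remaining case $u\approx u'\approx s_n$. Then the instances differ by (C2), and $u0\not\approx u'1$. ∎

**Lemma 14.** *Let $e:\mathcal C\to E$ be continuous. Suppose that, for all $n$ and $w$, the maps $u\mapsto e(u0w)$ and $u\mapsto e(u1w)$ on $\{0,1\}^n$ are compatible. Then $\mathcal H$ has an infinite CDS tree.*

**Proof.** By induction on $n$, the map $u\mapsto e(uw)$ is an $n$-configuration for every $w$. Call a tuple $\bar u=(u_1,\dots,u_d)$ of words of equal length *admissible* if $u_j\sim u_{j'}$ and $u_j\not\approx u_{j'}$ whenever $j\ne j'$. By Lemma 13,
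$$\varphi_{\bar u}(w)=\big(\theta(e(u_1w)),\,x(e(u_1w)),\dots,x(e(u_dw))\big)$$
is a $d$-pattern, and its labels are $y(e(u_jw))$.

Fix $i\in[d]$ and a word $u$. There is an $m$ of either parity such that $s_m=u_iv$ for some $v$ extending $u$. For $j\ne i$ we then have $u_jv\in S_m$.

If $m$ is even, (C1) and (C2) say that $v$ is an $i$-fork. So $\varphi_{\bar u}$ is a Cantor pseudo-cube. If $m$ is odd, they say that $v$ is an $i$-split. In that case $\varphi_{\bar u}^{v,i}$ is the pattern of the admissible tuple
$$(u_1v0,\dots,u_dv0,\,u_iv1).$$
Starting from the tuple whose only entry is the empty word, and taking these children repeatedly, we obtain the tree. ∎

### C.2 Boxes and negligible sets

Refine the topology of $E$ so that $y$ is continuous, and fix a complete metric and a countable base for the new topology.

An *$n$-box* is a family $(U_u)_{u\in\{0,1\}^n}$ of basic open sets of diameter at most $2^{-n}$. It *contains* a configuration $c$ if $c(u)\in U_u$ for all $u$. An $(n+1)$-box $(V_u)$ *refines* it if both of the following hold.

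- $\overline{V_{ui}}\subseteq U_u$ for all $u$ and $i$.
- The sets $V_{s_n0}$ and $V_{s_n1}$ have disjoint images under $y$ if $n$ is even, and under $x$ if $n$ is odd.

There are countably many boxes. By continuity of $x$ and $y$, if a box contains two compatible configurations, then some refinement of it contains their join.

Let $D$ be a Borel subset of $\bigsqcup_{k\ge1}\Theta\times\mathcal X^k$. For a finite set $F\subseteq\mathcal X$, say that $(\theta,F)$ *avoids* $D$ if $(\theta,\bar x)\notin D$ for every tuple $\bar x$ of distinct points of $F$. A configuration $c$ *avoids* $D$ if each of its samples
$$\big(\theta(c(u)),\ \{x(c(u')):u'\sim u\}\big)$$
does. This is a Borel condition. Let $\mathfrak B(D)$ be the set of boxes that contain a configuration avoiding $D$. It shrinks as $D$ grows.

Call $D$ *negligible* if there is a countable family $\mathcal G$ of Borel predictors such that
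$$(h_\theta,\mu)\text{ escapes }\mathcal G\quad\Longrightarrow\quad\mu^k\{\bar x:(\theta,\bar x)\in D\}=0\ \text{ for all }k.$$
The empty set is negligible, and so is any countable union of negligible sets.

**Lemma 15.** *Let $D$ be negligible, and let $a$ be a box with no refinement in $\mathfrak B(D)$. Then $a\notin\mathfrak B(D')$ for some negligible $D'$.*

**Proof.** Let $a$ be an $n$-box, and let $\mathcal G$ witness that $D$ is negligible. Choose representatives $r_1,\dots,r_k$ of the $\approx$-classes in $S_n$, where $k\ge0$. The *pivot* of an $n$-configuration $c$ is
$$\big(\theta(c(s_n)),\ x(c(r_1)),\dots,x(c(r_k)),\ x(c(s_n))\big)\in\Theta\times\mathcal X^k\times\mathcal X.$$
By Lemma 13, it lists the sample of $s_n$ without repetition. Let $A$ be the set of pivots of the configurations in $a$ that avoid $D$. This set is analytic.

Define a Borel graph in which $(\theta,\bar x,x)$ and $(\theta',\bar x',x')$ are adjacent when $\bar x=\bar x'$ and the following holds.

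- For even $n$: $x=x'$, the functions $h_\theta$ and $h_{\theta'}$ agree on $\bar x$, and $h_\theta(x)\ne h_{\theta'}(x)$.
- For odd $n$: $\theta=\theta'$, $x\ne x'$, and $(\theta,\{x_1,\dots,x_k,x,x'\})$ avoids $D$.

We claim that $A$ is independent. Suppose that $c_0$ and $c_1$ lie in $a$, avoid $D$, and have adjacent pivots. By Lemma 13 they are compatible. Every sample of their join is a sample of $c_0$ or $c_1$, with one exception when $n$ is odd. The exception is $(\theta,\{x_1,\dots,x_k,x,x'\})$, which avoids $D$ by adjacency. So the join avoids $D$ and lies in a refinement of $a$, contrary to assumption.

By Lemma 12(b), there is a Borel independent set $I\supseteq A$. Put $D'=D\cup I$. A configuration in $a$ that avoids $D$ has its pivot in $I$, so $a\notin\mathfrak B(D')$. It remains to show that $I$ is negligible.

Suppose that $n$ is even. By independence, the analytic set
$$R=\Big\{\big((x_j,h_\theta(x_j))_{j\le k},\ x,\ h_\theta(x)\big):(\theta,\bar x,x)\in I\Big\}$$
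is the graph of a partial function from $\mathcal Z^k\times\mathcal X$ to $\mathcal Y$. By Lemma 12(a), it extends to a Borel predictor $g$. This predictor is right on every member of $I$. So if $(h_\theta,\mu)$ escapes $\{g\}$, then the $\theta$-section of $I$ is $\mu^{k+1}$-null.

Suppose that $n$ is odd, and let $(h_\theta,\mu)$ escape $\mathcal G$. For $\mu^{k+2}$-almost every $(\bar x,x,x')$, we have $x\ne x'$ and $(\theta,\{x_1,\dots,x_k,x,x'\})$ avoids $D$. In that case $(\theta,\bar x,x)$ and $(\theta,\bar x,x')$ are adjacent, so they are not both in $I$. Therefore
$$\int\mu\{x:(\theta,\bar x,x)\in I\}^2\,d\mu^k(\bar x)=0,$$
and the $\theta$-section of $I$ is again null. ∎

### C.3 Concluding proof

**Proof of Theorem 10.** For each box that lies outside $\mathfrak B(D')$ for some negligible $D'$, choose one such $D'$. Let $D$ be the union of these countably many sets. Then $D$ is negligible, say with witness $\mathcal G$, and $\mathfrak B(D)\subseteq\mathfrak B(D')$ for every negligible $D'$. By Lemma 15, every box in $\mathfrak B(D)$ has a refinement in $\mathfrak B(D)$.

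Suppose that $\mathfrak B(D)$ contains no 0-box. Then $\Theta\times\mathcal X\subseteq D$. By the definition of negligibility, no pair escapes $\mathcal G$, and we are done.

Otherwise there are boxes $a_n=(U_u)_{u\in\{0,1\}^n}$ in $\mathfrak B(D)$, $n\ge0$, each refining the previous one. We show that this gives an infinite CDS tree. Let $e(w)$ be the unique point of $\bigcap_nU_{w|n}$. The map $e$ is continuous for the refined topology, and hence for the original one. Choose a configuration $c^m$ in each $a_m$.

Fix $n$ and $w$. For $m>n$, let $r=w|(m-n-1)$. By the recursive definition of configurations, the maps $u\mapsto c^m(u0r)$ and $u\mapsto c^m(u1r)$ on $\{0,1\}^n$ are compatible. Both $c^m(uir)$ and $e(uiw)$ lie in $U_{uir}$, so $c^m(uir)\to e(uiw)$ as $m\to\infty$.

The equalities in (C1) and (C2) pass to the limit by continuity. The inequality in (C2) holds in the limit because $e(s_niw)\in U_{s_ni}$ and $a_{n+1}$ refines $a_n$. Lemma 14 now gives an infinite CDS tree, contrary to the hypothesis. ∎

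## Appendix D. Error One

Fix a countable family $\mathcal G$ of regular predictors.

**Lemma 16.** *Let $\varphi=(\theta,x_1,\dots,x_d)$ be a Cantor pseudo-cube. Let $G_\varphi$ be the set of $w$ such that $\{x_1(w),\dots,x_d(w)\}$ is free for $h_{\theta(w)}$ and $\mathcal G$. Then $G_\varphi$ is comeager.*

**Proof.** Fix $g\in\mathcal G$ of order $k$ and distinct indices $i,j_1,\dots,j_k\in[d]$. By regularity, the set
$$M=\Big\{w:g\big((x_{j_l}(w),y_{j_l}(w))_{l\le k},\,x_i(w)\big)=y_i(w)\Big\}$$
has the Baire property. If $M$ is not meager, then it is comeager in some cylinder $[u]$. Take an $i$-fork $v$ extending $u$. For comeager many $w$, both $v0w$ and $v1w$ lie in $M$. At these two points $g$ receives the same input, while the values of $y_i$ differ. This is a contradiction.

The complement of $G_\varphi$ is a countable union of such sets $M$. ∎

**Proof of Theorem 11.** Fix indices $i_m\in[m]$, $m\ge1$, that take every positive integer value infinitely often.

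*Choosing a branch.* We construct nodes $\varphi_1,\varphi_2,\dots$ along a branch, with $\varphi_1$ the root. Once $\varphi_d$ is chosen, use Lemma 16 to fix dense open sets $O_{d,d}\supseteq O_{d,d+1}\supseteq\cdots$ whose intersection lies in $G_{\varphi_d}$.

Given $\varphi_1,\dots,\varphi_m$ and words $v_1,\dots,v_{m-1}$, choose a word $u$ such that
$$[v_db_d\cdots v_{m-1}b_{m-1}u]\subseteq O_{d,m}\quad\text{for all }d\le m\text{ and all bits }b_d,\dots,b_{m-1}.$$
There are finitely many requirements, and each can be met by lengthening $u$. Let $\varphi_{m+1}=\varphi_m^{v_m,i_m}$ be a child of $\varphi_m$ with $v_m$ extending $u$. For every sequence of bits $b$ and every $d$, we then have
$$w_d(b):=v_db_dv_{d+1}b_{d+1}\cdots\ \in\ G_{\varphi_d}.\tag{2}$$

Write $\varphi_m=(\theta^m,x_1^m,\dots,x_m^m)$. By the definition of a split, for all $w$ and both bits $\beta$,
$$\begin{aligned}\theta^{m+1}(w)&=\theta^m(v_m\beta w),& x_j^{m+1}(w)&=x_j^m(v_m\beta w)\quad(j\in[m]\setminus\{i_m\}),\\ x_{i_m}^{m+1}(w)&=x_{i_m}^m(v_m0w),& x_{m+1}^{m+1}(w)&=x_{i_m}^m(v_m1w).\end{aligned}\tag{3}$$

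*Passing to the limit.* A *thread* is a sequence $t=(t_m)$ with $t_1=1$, such that $t_{m+1}=t_m$ when $t_m\ne i_m$, and $t_{m+1}\in\{i_m,m+1\}$ when $t_m=i_m$. Every thread has $t_m=i_m$ infinitely often. Hence the threads form a compact space $T\subseteq\prod_m[m]$ without isolated points.

By (3), the compact sets $\theta^m(\mathcal C)$ decrease with $m$, and so do the sets $x^m_{t_m}(\mathcal C)$ for each thread $t$. Each of these sets is the image, under a coordinate of $\varphi_1$, of a cylinder of length at least $m-1$. By uniform continuity, their diameters tend to 0 uniformly. So they shrink to points $\theta^*$ and $\xi(t)$, and the map $\xi:T\to\mathcal X$ is continuous.

*Freeness.* Let $t^0,\dots,t^k$ be distinct threads. Since $t_{m+1}$ determines $t_m$, there is a $d$ such that $t_m^0,\dots,t_m^k$ are distinct for all $m\ge d$. For each such $m$, at most one of them equals $i_m$. Put $b_m=1$ if one does and that thread moves to $m+1$. Otherwise put $b_m=0$.

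By (3), the values $\theta^m(w_m(b))$ and $x^m_{t^l_m}(w_m(b))$ do not depend on $m\ge d$. Hence
$$\theta^d(w_d(b))=\theta^*,\qquad x^d_{t^l_d}(w_d(b))=\xi(t^l)\quad(0\le l\le k).$$
The points $\xi(t^l)$ are therefore distinct, and by (2) they form a free set for $h_{\theta^*}$. So $\xi$ is injective, and $\xi(T)$ is a Cantor set that is free for $h_{\theta^*}$ and $\mathcal G$. ∎

**Proof of Theorem 4.** The first statement follows from Theorems 10 and 9. For the second, apply Theorem 11 to $\mathcal G=\{A_n:n\ge0\}$, and let $\mu$ be a nonatomic distribution on the free Cantor set. The training instances and the test instance are almost surely distinct, so every prediction is almost surely wrong. ∎

Consider now a Borel algorithm that also uses a random seed. The pairs (input, label) for which the label is output with positive probability form a Borel set with countable sections. By the Lusin–Novikov theorem, countably many Borel predictors cover this set. Applying Theorem 11 to them gives the same conclusion.

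**Proof of Corollary 6.** For the first claim, take the union of the guessing families given by Theorems 4 and 10, and apply Theorem 9. For the second, a CDS tree for a restriction is a CDS tree for $\mathcal H$. Conversely, all parameters and instances in a CDS tree lie in the compact images of the two coordinates of its root. ∎

## Appendix E. Proof of Theorem 7

### E.1 The class

For each $n$ we construct the following objects:

- finite sets $X_n$ of instances and $L_n$ of labels, and a map $p:L_n\to X_n$;
- a finite graph-theoretic tree $\Gamma_n$, each vertex $\tau$ of which carries a set $K_\tau\subseteq L_n$ on which $p$ is injective;
- for each $u\in\{0,1\}^n$, a vertex $\tau(u)$ and a label $\lambda(u)\in K_{\tau(u)}$.

We maintain the following property.

**(J)** For all $y\in L_n$ and $x\in X_n$, the sets $\{\tau:y\in K_\tau\}$ and $\{\tau:x\in p(K_\tau)\}$ are connected in $\Gamma_n$.

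Level 0 has one instance, one label and one vertex. To build level $n+1$, take two disjoint copies of level $n$, and let $ui$ name in copy $i$ whatever $u$ named. Put $\sigma=\tau(s_n)$ and $\zeta=\lambda(s_n)$. For each $y\in K_\sigma\setminus\{\zeta\}$, identify the two copies of $y$ and the two copies of $p(y)$. Then proceed according to parity.

- If $n$ is even, identify the two copies of $p(\zeta)$, and connect the two copies of $\sigma$ by an edge.
- If $n$ is odd, fuse the two copies of $\sigma$ into one vertex, which carries the union of their sets.

The map $p$ stays injective on the fused set, because $p(\zeta)\notin p(K_\sigma\setminus\{\zeta\})$. Property (J) persists, because every identified object belongs to both copies of $\sigma$, and these copies become adjacent or equal.

Forgetting the copy maps level $n+1$ to level $n$, compatibly with all this structure. Let $\mathcal X$, $\mathcal L$ and $\Theta$ be the inverse limits of the instances, labels and vertices. These spaces are compact and metrizable. Put
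$$K_\theta=\{y\in\mathcal L:y_n\in K_{\theta_n}\text{ for all }n\},\qquad\mathcal Y=\mathcal L\sqcup\Theta,$$
and define
$$h_\theta(x)=\begin{cases}y&\text{if }y\in K_\theta\text{ and }p(y)=x,\\ \theta&\text{if }x\notin p(K_\theta).\end{cases}$$
This is well defined because $p$ is injective on $K_\theta$. By compactness, the first case holds on a closed set of pairs $(\theta,x)$, and the map is continuous on that set. So $\mathcal H_\star=\{h_\theta\}$ is measurable. Note that a label $\theta\in\Theta$ is used only by $h_\theta$.

### E.2 Part (a)

We first check that $u\sim u'$ implies $\tau(u)=\tau(u')$, and that in this case $\lambda(u)=\lambda(u')$ if and only if $u\approx u'$. For words with the same last bit this is inherited from the previous level. If $u0\sim u'1$, then both words name the fused vertex. Their labels are identified exactly when $\lambda(u)=\lambda(u')\ne\zeta$, that is, when $u0\approx u'1$.

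In particular, $\lambda(u)\in K_\sigma\setminus\{\zeta\}$ for every $u\in S_n$. Put
$$\lambda(w)=(\lambda(w|n))_n,\qquad e(w)=\big((\tau(w|n))_n,\ p(\lambda(w))\big).$$
Then $e$ is continuous and $y(e(w))=\lambda(w)$. The identifications made at level $n+1$ give the equalities in (C1) and (C2), and these persist when a common word is appended. The inequality in (C2) is already visible at level $n+1$. Lemma 14 gives an infinite CDS tree.

A fork shows that the DS dimension is at least 1. If it were larger, then by projection there would be a pseudo-cube of dimension 2. No label in $\Theta$ occurs in it, since such a label determines the other coordinate. Project to a level $m$ at which the finitely many labels that occur remain distinct, and root $\Gamma_m$ arbitrarily.

For each pair $(y,y')$ in the pseudo-cube, the vertices that carry both labels form a nonempty subtree, by (J). Call the vertex of a subtree nearest the root its *top*. Choose the pair whose top $r$ is deepest.

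A neighbor $(y,y'')$ has a different top, because $p(y')=p(y'')$ and $p$ is injective on $K_r$. That top is not a descendant of $r$. So $r$ has a parent, which lies on the path between the two tops and therefore carries $y$. Using a neighbor in the other direction, the parent also carries $y'$. This contradicts the definition of $r$. ∎

### E.3 Parts (b) and (c)

Root every $\Gamma_m$. Define a rule $g_m$ as follows. Given $y_1,\dots,y_n\in L_m$ and $x\in X_m$, consider the subtree of vertices $\tau$ with $y_1,\dots,y_n\in K_\tau$ and $x\in p(K_\tau)$. Output the label over $x$ carried by its top. If the subtree is empty, output a fixed label. The rule is symmetric in $y_1,\dots,y_n$.

**Lemma 17.** *If $y_0,\dots,y_n\in K_\tau$, then $g_m((y_j)_{j\ne i},p(y_i))\ne y_i$ for at most one $i$.*

**Proof.** Let $r$ be the top of the subtree of vertices that carry all the $y_j$. The subtree used for the $i$-th prediction contains $r$. If that prediction is wrong, then its top is not $r$, so it contains the parent of $r$. The parent then carries $y_j$ for all $j\ne i$. If this happened for two values of $i$, the parent would carry every $y_j$, which is impossible. ∎

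Let $\nu$ be a monotone map from subsets of $\mathbb N$ to $[0,1]$ that ignores finite changes and satisfies $\nu(B)+\nu(B')\le1$ for disjoint $B,B'$. We define an algorithm $A^\nu$.

If some training label lies in $\Theta$, output $h_\theta$ for the first such label $\theta$. Otherwise, let $\hat y_m\in L_m$ be the output of $g_m$ on the level-$m$ projections of the training labels and the test instance. For each $l$, at most one $a_l\in L_l$ satisfies
$$\nu\{m\ge l:\hat y_m\text{ projects to }a_l\}>1/2.$$
If $a_l$ exists for every $l$, then $(a_l)_l\in\mathcal L$ by monotonicity, and we output it. Otherwise we output a fixed label. The algorithm is Borel if $\nu$ is Borel as a function on $\{0,1\}^{\mathbb N}$, and universally measurable if $\nu$ is.

Consider $n+1$ examples labelled by one hypothesis, and predict each from the others. If some label lies in $\Theta$, at most one prediction is wrong. Otherwise, let $B_i$ be the set of $m$ for which $g_m$ errs on the $i$-th example. By Lemma 17, the sets $B_i$ are disjoint. The $i$-th prediction of $A^\nu$ is right whenever
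$$\nu(\mathbb N\setminus B_i)>1/2.\tag{4}$$

A finite sample from a realizable distribution is almost surely labelled by one hypothesis. By exchangeability, it therefore suffices to choose $\nu$ so that (4) almost surely fails for at most two indices.

For (c), we use Mokobodzki's theorem (Meyer, 1973). Under the continuum hypothesis, there is a finitely additive probability $\nu$ on all subsets of $\mathbb N$ that vanishes on finite sets and is universally measurable. At most two of the disjoint sets $B_i$ have $\nu(B_i)\ge1/2$, as required.

For (b), fix $n$, and let $Q$ be the exchangeable law of $n+1$ examples under the prior. Put $B_i=\emptyset$ on samples where it has not been defined. The functions $\mathbf 1\{m\in B_0\}$ are bounded in $L^2(Q)$. By weak compactness, Mazur's lemma and passage to a subsequence, there are finitely supported probability measures $\nu_j$ on $\{j,j+1,\dots\}$ such that $\nu_j(B_0)$ converges $Q$-almost surely. By exchangeability, so does every $\nu_j(B_i)$.

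The map $\nu=\liminf_j\nu_j$ is Borel and has the three properties required above. Almost surely,
$$\nu(\mathbb N\setminus B_i)=1-\lim_j\nu_j(B_i)\qquad\text{and}\qquad\sum_i\lim_j\nu_j(B_i)\le1.$$
So (4) fails for at most two indices. Choosing $\nu$ separately for each $n$ gives the algorithm. ∎

## Appendix F. Proof of Theorem 8

For the second statement, call a prediction *right* if it is within $\ell$-distance $\varepsilon/2$ of the label. By the triangle inequality, one prediction cannot be right on both sides of a fork in an $\varepsilon$-CDS tree. Since $\ell$ is Borel, Lemma 16 and the rest of Appendix D apply unchanged.

For the first statement, fix $\varepsilon>0$ and call a prediction *right* if it is within $\varepsilon$ of the label. We make three changes in Appendix C.

1. At even levels, replace inequality of labels by $\ell(y,y')>\varepsilon$. This applies to (C2), to the graph in Lemma 15, and to refinement, where we require it for all $y\in y(V_{s_n0})$ and $y'\in y(V_{s_n1})$. By lower semicontinuity this condition is open, so a join still lies in a refinement. Lemma 14 now produces an $\varepsilon$-CDS tree.
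2. In the definition of a negligible set, allow regular predictors. The set $D$ is still required to be Borel.
3. In Lemma 15, the sections of the analytic set $R$ now have $\ell$-diameter at most $\varepsilon$. Let $g$ be a Jankov–von Neumann selector for $R$, extended by a constant. It is regular, and it is right on every member of $I$.

This gives a countable family $\mathcal G_\varepsilon$ of regular predictors that no pair escapes.

Run the algorithm of Appendix B with $\mathcal G=\bigcup_j\mathcal G_{1/j}$, selecting by empirical $\ell$-risk. This algorithm is regular. Fix $P_{h,\mu}$ and $\varepsilon=1/j$. Steps 1 and 2, with the present meaning of "right", show that almost surely, for $\mu$-almost every $x$, some $f\in\mathcal F$ has $\ell(f(x),h(x))\le\varepsilon$. Step 3, with $B_l=\{x:\ell(f_l(x),h(x))\le\varepsilon\}$, gives a template of risk at most $\varepsilon+2\delta$. Since $j$ and $\delta$ are arbitrary and $\ell\le1$, Step 4 gives $L(\hat h_n)\to0$ almost surely. ∎
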